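\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\Omeg}{\bm{\Omega}}
\newcommand{\omeg}{\bm{\omega}}
\newcommand{\z}{\bm{z}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{COSPARSE PROJECTION IS QUASI-POLYNOMIAL ON IMAGE STRIPS
AND NP-HARD ON SERIES-PARALLEL GRAPHS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Euclidean projection onto the $k$-cosparse set is studied for finite
difference operators. For one-dimensional signals, dynamic programming computes
it in polynomial time. It is shown that for images with $n$ pixels and fixed
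height $H$, the optimal running time is $2^{(\log n)^{\Theta(H)}}$, where the
lower bound assumes the Exponential Time Hypothesis. The algorithm works on all
graphs of bounded pathwidth. In contrast, the projection is \NP-hard on graphs of
treewidth two, although it takes only quasi-polynomial time on forests. The same
results hold for the Potts, or piecewise constant Mumford--Shah, problem.
\end{abstract}

\section{Introduction}

Compressed sensing recovers a signal from few linear measurements by exploiting
a low-dimensional model. In the cosparse analysis model~\cite{NDEG}, the signals
are those that an operator $\Omeg$ maps to vectors with few nonzero entries.
Greedy recovery methods for this model~\cite{GNEGD} repeatedly call for the
projection
\begin{equation}\label{prob:P}
  \min_{\z\in\R^n}\,\{\,\norm{\omeg-\z}_2^2 \,:\, \norm{\Omeg\z}_0\le k\,\}.
  \tag{$k$-CoSP}
\end{equation}
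Tillmann, Gribonval and Pfetsch~\cite{TGP} proved that this problem is strongly
\NP-hard when $\Omeg$ is an arbitrary part of the input. They also pointed out
that some operators are easy. Their main example is the one-dimensional finite
difference operator, for which there is a dynamic program. Giryes et
al.~\cite[Section~4.2.1]{GNEGD} remark that they know no extension of this
program to two dimensions.

To ask how far it does extend, let $G$ be a graph on $n$ vertices, and let
$\Omeg\z$ list the differences $z_u-z_v$ over its edges. We say that $\z$
\emph{cuts} the edge $uv$ if $z_u\ne z_v$, and call $\norm{\omeg-\z}_2^2$ its
\emph{error}. For images of height $H$, the graph is the $H\times N$ grid. The
penalized form
\begin{equation}\label{prob:L}
  \min_{\z\in\R^n}\ \norm{\omeg-\z}_2^2+\lambda\norm{\Omeg\z}_0 \tag{Potts}
\end{equation}
is the discrete piecewise constant Mumford--Shah problem.

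Boykov, Veksler and Zabih~\cite{BVZ} showed that Potts problems with arbitrary
data terms are \NP-hard, using multiterminal cuts~\cite{DJPSY}, and gave a
factor-two approximation. Fan and Guan~\cite{FG} applied that algorithm
to~\eqref{prob:L}, and Xu and Fan~\cite{XF} used it for recovery in place of the
projection. This source of hardness disappears on narrow graphs: if the values of
$\z$ come from a given list, then dynamic programming solves both problems in
polynomial time for bounded treewidth. In~\eqref{prob:P}, however, each value is
the mean of $\omeg$ over a connected set. A path has only $O(n^2)$ such sets, but
a strip has exponentially many.

We show that this difference cannot be overcome, and we determine its cost. On
strips the projection takes quasi-polynomial time, and the power of $\log n$ in
the exponent grows linearly with the height. On series-parallel graphs it is
\NP-hard.

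The proofs build on two ideas from parametric shortest paths. The algorithm uses
Gusfield's halving argument~\cite{Gus}. The lower bound adapts the recursion by
which Carstensen~\cite{Car} produced $n^{\Omega(\log n)}$ breakpoints; see
also~\cite{MS,GR}. The new step is to nest these ideas. In the lower bound, each
constant increase in height multiplies by about $\log n$ the number of bits that
one region of the image can pass to another.

\section{Complexity of Cosparse Projection for Finite Differences}

Most of this section is taken up by the proof of the following result. All data
are rational, and the stated running times omit a factor polynomial in the
encoding length. The Exponential Time Hypothesis (ETH) asserts that 3-SAT with
$v$ variables needs time $2^{\Omega(v)}$.

\begin{theorem}\label{thm:main}
The following statements hold for both \eqref{prob:P} and \eqref{prob:L}.
\begin{enumerate}
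\item[(i)] For every fixed $w$, a minimizer can be computed in time
$2^{O((\log n)^{w+2})}$ on graphs of pathwidth at most $w$, and in particular for
images of height $w$. On forests, time $n^{O(\log n)}$ suffices.
\item[(ii)] Assume ETH. There is an absolute constant $C$ such that, for all
fixed integers $d\ge1$ and $H\ge Cd$, no algorithm computes a minimizer for
images of height $H$ in time $2^{o((\log n)^{d+1})}$.
\item[(iii)] Computing a minimizer is \NP-hard on graphs of treewidth two, and
for $H\times N$ images with $H=O(\log N)$.
\end{enumerate}
\end{theorem}

Two remarks help to place the theorem.

\begin{remark}
Fix $H\ge C$ and assume ETH. The decision version of \eqref{prob:P} for images of
height $H$ lies in \NP~\cite{TGP}. It is not \NP-hard by~(i), and it has no
polynomial algorithm by the proof of~(ii), which uses only the optimal value.
Parts (i) and (iii) also separate pathwidth from treewidth. See~\cite{BKLMO} for
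a separation of a different kind, between fixed-parameter tractability and
W[1]-hardness.
\end{remark}

\begin{remark}
The hardness is not of the strong kind, and it cannot be. If $\omeg$ has
polynomially bounded integer entries, there are only polynomially many possible
means, so bounded treewidth is tractable. The instances for~(ii) have pixel values
with $O((\log n)^{d+1})$ bits. Corollary~\ref{cor:approx} states what this means
for approximate projections.
\end{remark}

We need several preliminaries. The first is the tool behind~(i). It is Gusfield's
argument with several parameters (compare~\cite{BFP}), and we claim no novelty
for it.

\begin{lemma}\label{lem:param}
Consider an acyclic digraph with at most $V$ nodes and arcs, whose paths have at
most $n$ arcs, and whose arc weights are rational affine functions of
$\pi\in\R^D$. In time $V^{O(D\log n)}$ one can compute a list that contains, for
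every $\pi$ and all nodes $a,b$, a shortest $a$--$b$ path if there is one.
\end{lemma}

\begin{proof}
For $j=0,\dots,\lceil\log_2n\rceil$ we partition $\R^D$ into relatively open
polyhedra. For each cell and each pair of nodes, we keep one path that is
shortest, throughout the cell, among those with at most $2^j$ arcs. For $j=0$ the
candidates are the arcs and the empty paths. Later, the candidates in a cell are
the at most $V^3$ concatenations of two kept paths. Comparing them pairwise gives
$V^{O(1)}$ hyperplanes, which split the cell into $V^{O(D)}$ cells. These are
found by inserting the hyperplanes one at a time and using linear programming.
\end{proof}

The reductions start from \textsc{Subset Sum}. An instance of \emph{size $b$}
consists of at most $b$ positive integers and a target, with total sum below
$2^b$. The textbook reduction from 3-SAT~\cite[Section~34.5.5]{CLRS} produces size
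linear in the number of variables and clauses. Together with the sparsification
lemma~\cite{IPZ}, this gives the following.

\begin{theorem}[\cite{CLRS,IPZ}]\label{thm:ss}
\textsc{Subset Sum} is \NP-hard. Under ETH, instances of size $b$ cannot be solved
in time $2^{o(b)}$.
\end{theorem}

We pass through an intermediate problem. Write $[R]=\{0,\dots,R-1\}$. A
\emph{program} is a quadratic polynomial $f$ to be minimized, together with a
graph on its variables. Each variable is either \emph{real} or \emph{discrete},
and a discrete variable ranges over a finite set of integers. We require that
\begin{itemize}
\item products of distinct variables occur only along edges;
\item no discrete variable is isolated;
\item no two real variables are adjacent, and the square of each real variable has
a positive coefficient.
\end{itemize}
Real variables will correspond to the values of $\z$ on large regions. The last
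condition reflects that the error never multiplies two such values.

A \emph{chain} is a path in which some edges are completed to triangles, each by
a new vertex. A \emph{meter} for a finite set $T\subset\Z$ consists of discrete
variables $r$ on the vertices of a chain, an affine function $\tau$ of the path
variables, and a quadratic function $\sigma$ with products only along edges, such
that
\[
  \sigma(r)\ge\tau(r)^2\ \text{ for all } r,
  \qquad T=\{\,\tau(r):\sigma(r)=\tau(r)^2\,\}.
\]
Thus $x^2-2x\tau+\sigma$ is nonnegative. It can be made zero exactly when
$x\in T$, and then $\tau=x$. There are two simple examples.
\begin{itemize}
\item The \emph{unary meter} for $[R]$ has variables
$s_1,\dots,s_{R-1}\in\{0,1\}$, with $\tau=\sum_js_j$ and
$\sigma=\sum_j(2j-1)s_j$. Its chain edges carry no terms, and we omit them.
\item The \emph{two-digit meter} for $T_0+YT_1$ has variables $r_0\in T_0$ and
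$r_1\in T_1$, with $\tau=r_0+Yr_1$ and $\sigma=\tau^2$.
\end{itemize}
With $m$ digits, the choice $\sigma=\tau^2$ would multiply all pairs of digits.
The next lemma avoids this at the price of length $4^m$. As in~\cite{Car,MS}, a
digit is added to a running index and is later removed by a mirrored copy.

\begin{lemma}\label{lem:digits}
Let $Y_0,\dots,Y_{m-1}\le Y$, $R\ge mY$ and $B\ge2^{m+4}R$ be positive integers.
The set $\{\sum_{i<m}y_iB^i: y_i\in[Y_i]\}$ has a meter with $O(4^m)$ variables,
each with domain $[R]$ or some $[Y_i]$. Its coefficients are dyadic rationals with
$O(m\log B)$ bits.
\end{lemma}

\begin{proof}
We define \emph{blocks} of levels $m,\dots,0$, each depending on an integer
parameter $\theta$. The path variables have domain $[R]$ and are called
\emph{registers}. A block of level $m$ is a single register $\rho$, with
$\tau=\theta\rho$ and $\sigma=\tau^2$.

A block of level $i<m$ is the concatenation of four blocks of level $i+1$, with
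parameters $\theta',\theta'',\theta'',\theta'$, where $\theta''=2B^i$ and
$\theta'=2\theta-2B^i$. Let $\rho_1,\rho_2$ be the registers that meet at the first
junction, and $\rho_3,\rho_4$ those that meet at the third, in path order. We add
two \emph{digits of level $i$}, namely $y,y'\in[Y_i]$, and require
\[
  \rho_2=\rho_1+y,\qquad \rho_3=\rho_4+y',
\]
as well as equality of the two registers at the middle junction. If
$\tau_c,\sigma_c$ belong to the four sub-blocks, we put
\[
  \tau=\frac14\sum_{c=1}^4\tau_c,\qquad
  \sigma=\frac14\sum_{c=1}^4\sigma_c
   -\frac18(\theta'\rho_1-\theta''\rho_2)^2
   -\frac18(\theta'\rho_4-\theta''\rho_3)^2 .
\]
By induction, parameters of level $i$ below a level-$0$ block with $\theta=0$
satisfy $\abs{\theta}\le4B^{i-1}$. The meter is this level-$0$ block. To its
$\sigma$ we add the squared residuals of all requirements, with an integer weight
larger than $\max\abs{\sigma-\tau^2}$. So it suffices to consider assignments that
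meet the requirements.

Call a block of level $i$ \emph{uniform} if, for each $l\ge i$, all its digits of
level $l$ have one value $y_l$. We claim that its first and last registers then
have the same value $\rho$, and that
\begin{equation}\label{eq:uniform}
  \tau=\theta\rho+\sum_{l\ge i}y_lB^l,\qquad\sigma=\tau^2 .
\end{equation}
This is clear for $i=m$. Suppose that the four sub-blocks are uniform with the
same digits, and put $t=\sum_{l>i}y_lB^l$. By induction,
$\tau_1-\tau_2=\theta'\rho_1-\theta''\rho_2$, and likewise for $\tau_4-\tau_3$.
Hence
\begin{equation}\label{eq:halves}
  \tau=\frac{a+a'}2,\quad \sigma=\frac{a^2+a'^2}2,\qquad\text{where}\quad
  a=t+\theta\rho_1+B^iy,\quad a'=t+\theta\rho_4+B^iy'.
\end{equation}
If also $y=y'$, then $\rho_2=\rho_3$ gives $\rho_1=\rho_4$ and $a=a'$. This proves
the claim. Every choice of $y_0,\dots,y_{m-1}$ extends to a uniform assignment: if
the first register is $0$, each register is a sum of at most $m$ digits.

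It remains to show that $\sigma>\tau^2$ if the whole block is not uniform. Let $i$
be the largest level with two different digits. Then \eqref{eq:halves} holds, with
one common $t$, for all $4^i$ blocks of level $i$. So $\sigma-\tau^2$ is the
variance of the resulting $2\cdot4^i$ numbers $a,a'$, minus the terms subtracted at
levels $l<i$. Two of these numbers differ by at least
$B^i-8B^{i-1}R\ge B^i/2$. The variance is therefore at least
$B^{2i}/(16\cdot4^i)\ge B^{2i}4^{-m}/4$. The subtracted terms total at most
\[
  \sum_{l<i}\tfrac14(8B^lR)^2\le32R^2B^{2i-2}\le B^{2i}4^{-m}/8 . \qedhere
\]
\end{proof}

Meters let us trade discrete variables for others with smaller domains. A
\emph{substitution} changes a program as follows. For every edge $ux$ and every
discrete end $x$ of it, take a fresh meter for the domain of $x$, and add
\[
  K(x^2-2x\tau+\sigma)
\]
to the objective, where $K$ is a large number. In the product term of the edge,
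replace $x$ by $\tau$; if both ends are discrete, do this for only one of them. In
the graph, delete $ux$ and join the path variables of the meter to $u$ and $x$.
Finally, declare all old variables real.

Call a program or meter \emph{$L$-bounded} if its number of variables, its domain
elements and its coefficients are at most $2^L$ in absolute value, and its
coefficients are multiples of $2^{-L}$.

\begin{lemma}\label{lem:subst}
Let $f$ and the meters be $L$-bounded. For a suitable $K=2^{O(L)}$, substitution
gives an $O(L)$-bounded program $f'$ with $\min f-2^{-L}\le\min f'\le\min f$.
\end{lemma}

\begin{proof}
Every old discrete variable gets a meter, so its square has a positive coefficient
for large $K$. Hence $f'$ is a program. Setting the meters to read the values of a
minimizer of $f$ shows $\min f'\le\min f$.

Let $x$ denote the old discrete variables and $r$ the meter variables. Minimizing
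$f'$ over the old real variables leaves $g(x,r)+KP$. Here $g$ is quadratic, has
coefficients of size $2^{O(L)}$ and does not depend on $K$, while $P$ is the sum of
the terms $(x_i-\tau)^2+(\sigma-\tau^2)$ over all meters. Each $x_i$ is within
$\sqrt P$ of some $\tau$. So for some $A=2^{O(L)}$ we have $\abs g\le A(1+P)$ and
$\min f\le A$. If $K\ge2A$, a minimizer of $f'$ therefore has $P\le4A/K$.

Each $\sigma-\tau^2$ is a multiple of $4^{-L}$, and so vanishes if $K$ is large.
Then every $\tau$ lies in the correct domain. The meters of $x_i$ read integers
within $\sqrt P<1/2$ of $x_i$, so they all read the same value $t_i$. Consequently
\[
  \min f'\ge g(x,r)\ge g(t,r)-2^{O(L)}\sqrt P\ge\min f-2^{-L}. \qedhere
\]
\end{proof}

The last substitution will always use unary meters. It leaves a \emph{binary
program}: each discrete variable $s_e$ lies in $\{0,1\}$ and has exactly two
neighbors, both real. We now turn such a program into a graph. Let $q$ be its
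number of variables, which we assume to exceed a suitable absolute constant, and
number the real variables $j=1,2,\dots$

A \emph{realization} has, for each real variable $j$, an arbitrary connected graph
called \emph{body $j$}, with \emph{label} $18+j$. For each $s_e$, with neighbors
$j,j'$ in either order, it has the following \emph{module}.
\begin{itemize}
\item There are \emph{corners} $p_1,\dots,p_{17}$. Consecutive corners are joined
by a path of ten edges, called a \emph{side}.
\item There are labels $\ell_0,\dots,\ell_{17}$, given by
\[
  \ell_2=\ell_7=18+j,\qquad \ell_{10}=\ell_{15}=18+j',\qquad
  \ell_i=i+1\ \text{ otherwise}.
\]
\item Corner $p_i$ has two \emph{arms}, labeled $\ell_{i-1}$ and $\ell_i$. Corners
$p_1$ and $p_{17}$ each have a third arm, labeled $\ell_0$ and $\ell_{17}$,
respectively. An arm is a path that leaves its corner and has at least $q^{18}$
vertices of its own. An arm carrying the label of a body ends with an edge to that
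body. The other arms are dead ends.
\end{itemize}

\begin{lemma}\label{lem:realize}
Let $f$ be an $L$-bounded binary program, and let $G$ be a realization with $n$
vertices. In polynomial time one can compute $\omeg$ with
$\norm{\omeg}_\infty\le2q^4$, an integer $k$, and rationals $E_0$ and
$\delta\ge2^{-O(L+\log n)}$, such that the optimal value $E$ of \eqref{prob:P} on
$G$ satisfies
\[
  E<q^{10},\qquad \abs{E-E_0-\delta^2\min f}\le\delta^2/8 .
\]
For $\lambda=q^{10}$, every minimizer of \eqref{prob:L} also solves
\eqref{prob:P}.
\end{lemma}

\begin{proof}
Let $k$ be $26$ times the number of modules, and put $X=q^4$. On bodies and arms,
$\omeg$ equals the label. In module $e$ we put
\[
  \omega_{p_1}=X,\qquad \omega_{p_{17}}=-X-\xi_e,\qquad
  \omega_{p_7}=\gamma_{je},\qquad \omega_{p_{15}}=\gamma_{j'e},
\]
and $\omeg=0$ on the rest of the sides. The numbers $\abs{\gamma_{je}}\le1$ and
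$\xi_e=O(q^2)$ are chosen in Step~3.

Each binary vector $s$ defines a labeling of $G$. In module $e$, corner $p_i$
takes whichever of $\ell_{i-1},\ell_i$ has index congruent to $s_e$ modulo $2$. The
interior of a side takes the smaller of the labels of its two corners. Bodies and
arms keep their labels. This labeling cuts $18$ arms and $8$ sides of each module,
once each. The components left by these $k$ cuts form the \emph{standard partition}
for $s$. Taking the labels themselves as values gives error $E_1+O(q^3)=O(q^9)$,
where
\[
  E_1=\sum_e\big((X-2)^2+(X+\xi_e+17)^2+2X\big).
\]

\emph{Step 1: counting cuts.} Let $\z$ have at most $k$ cuts and error at most
$q^{12}$. On each arm, $\z$ is constant on a stretch of at least $q^{18}/(k+1)$
vertices. Its value there is within $q^{-2}$ of the label of the arm.

Split the corners of a module into \emph{runs}, which are maximal sequences joined
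by uncut sides. All uncut arms of a run have the same label. Give a run with $t$
corners and $g$ uncut arms the \emph{score} $g-1-t/2$. The module has $36$ arms and
$17$ corners, so its number of cuts is at least
\[
  36-\sum g+(\text{number of runs}-1)=26.5-(\text{total score}).
\]
Only the following runs have nonnegative score.
\begin{itemize}
\item The two arms labeled $\ell_0$, or the two labeled $\ell_{17}$, are uncut, and
$t=1$ (score $1/2$) or $t=2$ (score $0$).
\item The run is $\{p_i,p_{i+1}\}$ and its two arms labeled $\ell_i$ are uncut
(score $0$).
\end{itemize}
Indeed, $g\ge3$ is possible only for the label of a body, where $g=3$ forces
$t\ge6$ and $g=4$ forces $t\ge7$. The total score is thus at most $1$. It lies in
$\frac12+\Z$, so it is at most $1/2$.

Every module therefore has at least $26$ cuts, and hence exactly $26$. Its total
score is $1/2$, no arm or side is cut twice, and no body is cut. In particular,
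$\z$ has exactly $k$ cuts. For $\lambda=q^{10}$, a minimizer of \eqref{prob:L} has
objective below $\lambda(k+1)\le q^{12}$. So this step applies to it, which proves
the last assertion of the lemma.

\emph{Step 2: optimal partitions are standard.} Let $\z$ solve \eqref{prob:P}. In
each module, one end corner forms a run of score $1/2$. Call the module \emph{bad}
if the other end corner also has an uncut arm labeled $\ell_0$ or $\ell_{17}$. If
the module is not bad, all its other runs must be of the second kind above. Its
corners then follow the pattern of $s_e=0$ or $s_e=1$.

In a bad module, $z_{p_1}$ and $z_{p_{17}}$ are within $q^{-2}$ of $1$ and $18$. In
the other modules they are this close to $1$ and $17$, or to $2$ and $18$. If some
module were bad, the end corners alone would give error at least
$E_1+2X-O(q^3)$. This is not optimal, so no module is bad.

It remains to locate the cuts. The cut in an arm lies between the corner and the
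long constant stretch, since their values are close to different labels. If it
were not adjacent to the corner, moving it one step towards the corner would
reduce the error. The interior of a side has $\omeg=0$, so the same argument puts
the interior of a cut side with the smaller label. Thus the cuts of $\z$ are those
of a standard partition. We obtain $E=\min_sE(s)$, where $E(s)$ is the error when
each part of the standard partition for $s$ takes its mean.

\emph{Step 3: choosing the data.} A part $U$ with label $\ell$ has error
\begin{equation}\label{eq:var}
  \sum_{v\in U}(\omega_v-\ell)^2
  -\frac1{\abs U}\Big(\sum_{v\in U}(\omega_v-\ell)\Big)^2 .
\end{equation}
No two of the indices $2,7,10,15$ differ by two, so the interior of a cut side
never takes the label of a body. The part containing body $j$ therefore consists
of the body, its arms, and one complete side from each incident module. Its size
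$n_j$ does not depend on $s$. For this part, the sum inside the square in
\eqref{eq:var} is a constant of size $O(qn_j)$ plus $\sum_e\gamma_{je}s_e$. Every
other part lies in a single module and has at least $q^{18}$ vertices. Hence
\[
  E(s)=E(0)+\sum_e\beta_es_e-\sum_j\frac1{n_j}\Big(\sum_e\gamma_{je}s_e\Big)^2 .
\]
For fixed $\gamma$, the coefficient $\beta_e$ is a polynomial of degree at most two
in $\xi_e$ alone. The end corners contribute $2\xi_e+38$ to it through the first
sum in \eqref{eq:var}, and all other contributions are $O(q^2)$. So
$\beta_e=2\xi_e+O(q^2)$, uniformly for $\abs{\xi_e}\le X$.

On the other hand, minimizing $f$ over its real variables gives
\[
  \varphi(s)=\varphi(0)+\sum_eh_es_e
  -\sum_j\frac1{4a_j}\Big(\sum_ec_{je}s_e\Big)^2 ,
\]
where $a_j>0$ is the square coefficient of variable $j$. Choose
$\delta=2^{-O(L+\log n)}$ so that all numbers $\delta c_{je}\sqrt{n_j/(4a_j)}$ and
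$\delta^2h_e$ lie in $[-\frac12,\frac12]$. Let $\gamma_{je}$ approximate the
former. By bisection, find $\xi_e=O(q^2)$ for which $\beta_e$ approximates the
latter. Using $O(L+\log n)$ binary places, we achieve
\[
  \abs{E(s)-E(0)-\delta^2(\varphi(s)-\varphi(0))}\le\delta^2/8
  \qquad\text{for all }s .
\]
The lemma follows with $E_0=E(0)-\delta^2\varphi(0)$.
\end{proof}

The last preliminary concerns the shape of the realization. A \emph{sweep} of a
graph maintains an ordered list of vertices, initially empty. A step inserts a new
vertex anywhere, deletes a vertex for good, or visits an edge whose ends are
consecutive in the list. All vertices must be inserted and all edges visited. The
\emph{width} is the largest length of the list.

A chain has a sweep of width $3$ in which each path vertex is at some time alone
in the list. To cross a triangle from $\rho$ to $\rho'$, form the list
$(\rho,y,\rho')$, visit two edges, delete $y$, visit $\rho\rho'$, and delete
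$\rho$. Running this sweep between $u$ and $x$, in place of the visit to $ux$,
shows that \emph{a substitution increases the width by at most $3$}.

\begin{lemma}\label{lem:layout}
Let $f$ arise by a unary substitution from a program with graph $\Gamma$.
\begin{enumerate}
\item[(a)] Given a sweep of $\Gamma$ of width $W$, one can construct a realization
of $f$ that is an induced subgraph of a grid of height $O(W)$ and length
$q^{O(1)}$.
\item[(b)] If $\Gamma$ has treewidth at most two, then so does every realization
whose bodies are single vertices.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Follow the sweep from west to east. Draw the bodies of the listed vertices as
horizontal grid paths, in list order, with a large constant spacing. At an
insertion or deletion, shift the paths below by one spacing, one after another. At
the visit to an edge, draw its modules in succession between the two paths, with
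body $j$ above body $j'$.

In local coordinates, put $p_i=(3i,0)$ and route the next side through
$(3i,-1)$, $(3i+2,-1)$ and $(3i+2,0)$. The arm labeled $\ell_{i-1}$ goes north from
$p_i$. The arm labeled $\ell_i$ goes one step east and then north. The third arm of
$p_1$ goes one step west and then north. The third arm of $p_{17}$ goes one step
south, two steps east, and then north. All $36$ arms turn east in nested order and
run in parallel for $q^{18}$ steps, after which the dead ends stop. The four arms
of body $j$ now lie above the four arms of body $j'$. They turn north and south,
respectively, outermost first, and meet their bodies without crossings.

Finally, double all coordinates. The sides then have ten edges, and the drawing
becomes an induced subgraph of the grid.

(b) Take one module together with its two bodies and an edge $jj'$. Remove pendant
trees and undo subdivisions. What remains is a path of eight vertices, with $j$
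adjacent to the first four, $j'$ adjacent to the last four, and the edge $jj'$.
This graph is outerplanar, so the module with $jj'$ has treewidth two. Gluing such
graphs to $\Gamma$ along edges keeps the treewidth at most two, and the realization
is a subgraph of the result.
\end{proof}

\begin{proof}[\bf\itshape Proof of Theorem~\ref{thm:main}]
\emph{Part (i).} It suffices to treat \eqref{prob:P}, since \eqref{prob:L} is
solved by trying all $k$. Order the vertices so that, for each $i$, at most $w$ of
$v_1,\dots,v_i$ are \emph{active}, meaning that they have a neighbor after $v_i$.
Such an order exists and can be found in polynomial time~\cite{Kin,Bod}. For
images, go column by column.

We store the values of active vertices in $w+1$ \emph{tracks}. Define a layered
digraph $\mathcal D$ of polynomial size. A node of layer $i$ records a track for
each vertex active after $v_i$, and a counter that is at most $k$. An arc into
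layer $i$ assigns a track $c$ to $v_i$, and raises the counter by the number of
earlier neighbors of $v_i$ on other tracks. The arc may also \emph{reset} $c$,
provided that no vertex active after $v_{i-1}$ uses $c$. Join a source to the first
layer, and the last layer to a sink, by paths of $w+1$ arcs that reset all tracks
and process no vertex.

A \emph{valuation} of a path gives each track a real value at each node, and a
value may change only at a reset of its track. Each vertex receives the value that
its track has at the head of its arc. The \emph{cost} is the resulting error.

A valued source--sink path gives a feasible $\z$, because adjacent vertices on the
same track receive the same value. Conversely, let $\z$ be feasible and consider
the components left by its cuts. If the component of $v_i$ has an earlier vertex,
it has an active one, and we use the track of that vertex. Otherwise we reset a
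free track. So the least cost of a source--sink path is the optimal value of
\eqref{prob:P}.

The \emph{type} of a path $P$ consists of its two ends and the set $S$ of tracks
that it resets. Let $\mu,\nu\in\R^{w+1}$ agree outside $S$, and let $F_P(\mu,\nu)$
be the least cost of a valuation of $P$ that starts with $\mu$ and ends with $\nu$.
This is an affine function of the $4(w+1)$ numbers
$\mu_c,\mu_c^2,\nu_c,\nu_c^2$. By induction on $\abs S$, we compute a list that
contains a minimizer of $F_P(\mu,\nu)$ for each type with reset set $S$ and all
$\mu,\nu$. For $S=\emptyset$, apply Lemma~\ref{lem:param} to the arcs without
resets.

Let $S\ne\emptyset$. A \emph{round} is a listed path with reset set
$S\setminus\{c\}$, for some $c\in S$, followed by an arc that resets $c$. A
\emph{tail} is a listed path, possibly empty, whose reset set is a proper subset of
$S$. Take an optimal path for given ends, $S$, $\mu$ and $\nu$, with an optimal
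valuation. Break it each time all tracks of $S$ have been reset since the previous
break. Apart from the arcs that trigger the breaks, it falls into subpaths with
smaller reset sets. Replace each of these by a listed path of the same type that is
optimal for the values at its ends. The cost does not increase. Hence some optimal
path consists of one or more rounds followed by a tail.

Form an acyclic digraph whose nodes are the rounds, the tails, and a start and an
end copy of each node of $\mathcal D$. Its arcs represent the possible
concatenations, from a start copy through one or more rounds and a tail to an end
copy. We claim that $F_P$ is a sum of arc weights. Tracks outside $S$ contribute
terms $(\omega_v-\mu_c)^2$, which are additive. For $c\in S$, every round resets
$c$, and so:
\begin{itemize}
\item the vertices on track $c$ before its first reset lie in the first round, and
receive $\mu_c$;
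\item those from one reset up to the next lie in at most two consecutive pieces,
and receive their mean;
\item those from the last reset on lie in the last round and the tail, and receive
$\nu_c$.
\end{itemize}
Charge each group to the arc entering the piece that contains the next reset of
$c$, and charge the last group to the arc entering the tail. This proves the claim,
so Lemma~\ref{lem:param} yields the list for $S$.

Let $T_s$ bound the time spent on all sets with $\abs S\le s$. For fixed $w$ we have
shown
\[
  T_0=n^{O(\log n)},\qquad T_s\le(nT_{s-1})^{O(\log n)},
\]
and therefore $T_w=2^{O((\log n)^{w+2})}$. No list is needed for the set of all
$w+1$ tracks. The cost of a source--sink path does not depend on $\mu,\nu$, so one
shortest path computation on the rounds and tails finishes the algorithm.

Now consider a rooted tree. Let $E_v(j)$ be the optimal value on the subtree at $v$
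with at most $j$ cuts, and suppose that these values are known for all proper
descendants of $v$. Give $v$ the value $\mu$ and scan its subtree in preorder. A
vertex $u$ that is reached either joins its parent, at cost $(\omega_u-\mu)^2$, or
is cut from it. In the second case we skip its subtree, pay some $E_u(j)$ and use
$j+1$ cuts. The position in the scan and the number of cuts used form a digraph of
polynomial size, with weights affine in $(\mu,\mu^2)$. We apply
Lemma~\ref{lem:param} and minimize over $\mu$ for each listed path. This gives all
$E_v(j)$ in time $n^{O(\log n)}$. For a forest, we distribute $k$ among the trees
by dynamic programming.

\medskip
\emph{Part (ii).} Given a \textsc{Subset Sum} instance of size $b$, with numbers
$\alpha_1,\dots,\alpha_r$ and target $t$, let
\[
  f_0=y_0^2+(y_r-t)^2+\sum_{i=1}^r\big((y_i-y_{i-1}-\alpha_is_i)^2+s_i^2-s_i\big),
\]
where all variables have domain $[2^b]$. The minimum is $0$ for a positive instance
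and at least $1$ otherwise. The graph is a chain. We may assume that $b$ is large,
so that $m=\lceil b^{1/(d+1)}\rceil\ge8$.

Suppose that all domains have the form $[2^\beta]$ with $\beta\le4m^{j+1}$, where
$j\ge1$. Initially this holds for $j=d$. Put $Y=2^{2m^j}$ and $B=Y^2$, and write
the elements of a domain with $2m$ digits in base $Y$. Separating even from odd
positions gives $[2^\beta]=T_0+YT_1$. Both $T_0$ and $T_1$ have the form in
Lemma~\ref{lem:digits}, with each $Y_i$ a power of two, possibly $1$.

Substitute two-digit meters, and then the meters of Lemma~\ref{lem:digits} with
$R=2^{\lceil\log_2m\rceil}Y$. That lemma applies because $Y\ge4^m\ge m2^{m+5}$. The
new domains have the form $[2^\beta]$ with
\[
  \beta\le2m^j+\lceil\log_2m\rceil\le4m^j .
\]
After $d$ such double steps, all domains have at most $2^{4m}$ elements, and we
substitute unary meters. For fixed $d$, the resulting binary program $f$ has
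$q=2^{O(m)}$ variables and is $O(b)$-bounded. By Lemma~\ref{lem:subst},
$\abs{\min f-\min f_0}\le1/8$.

Before the unary step there is a sweep of width at most $6d+3$. By
Lemma~\ref{lem:layout}(a), $f$ has a realization $G$ that is an induced subgraph of
a grid of any fixed height $H\ge Cd$, with $n=2^{O(m)}$ pixels. Define $\omeg$ on
$G$ by Lemma~\ref{lem:realize}. Give the unused pixels the values
$3n,6n,9n,\dots$, and increase $k$ by the number of edges incident to them.

Leaving one of these edges uncut causes error at least $2n^2$. Since $n\ge q^{18}$,
the optimal values of \eqref{prob:P}, and of \eqref{prob:L} with $\lambda=q^{10}$,
are at most $n^2$. So a minimizer of either problem cuts all these edges,
reproduces the unused pixels, and restricts to a minimizer on $G$. Its error
determines $\min f_0$ to within $1/4$, which decides the instance.

An algorithm with running time $2^{o((\log n)^{d+1})}$ would thus solve
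\textsc{Subset Sum} in time $2^{o(m^{d+1})+O(m)}=2^{o(b)}$. This contradicts
Theorem~\ref{thm:ss}.

\medskip
\emph{Part (iii).} Start from $f_0$, with $b$ a large power of two. Perform
$\log_2b$ substitutions with two-digit meters, using $[Y^2]=[Y]+Y[Y]$, and then one
unary substitution.

We make one change in the two-digit steps. For an edge $ux$ we attach \emph{two}
meters $(r_0,r_1)$ and $(r_0',r_1')$ to $x$. In the product term we replace $x$ by
$r_0+Yr_1'$, and we join only $r_0$ and $r_1'$ to $u$. The proof of
Lemma~\ref{lem:subst} is unaffected, because two meters that read the same value
have the same digits.

The new graph arises by adding $r_0$ and $r_1'$ next to both ends of $ux$, then
$r_1$ next to both ends of $xr_0$, and $r_0'$ next to both ends of $xr_1'$, and
finally deleting $ux$. Adding a vertex next to both ends of an edge keeps the
treewidth at most two.

Each substitution multiplies the number of edges and the bound $L$ by at most a
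constant, so the construction takes polynomial time. The minimum changes by at most
$1/8$ in total. Lemmas~\ref{lem:layout}(b) and~\ref{lem:realize} now give
\NP-hardness for treewidth two. The sweep has width $O(\log b)$, so the grid
construction of part~(ii), with $N\ge b$, gives \NP-hardness for $H=O(\log N)$.
\end{proof}

Recovery guarantees such as those of~\cite{GNEGD} need only a \emph{near-optimal}
projection, that is, a feasible $\z$ whose error is at most $1+\epsilon$ times the
optimum. For narrow graphs, a routine discretization provides one. Our reduction
shows that its polynomial dependence on $1/\epsilon$ is necessary.

\begin{corollary}\label{cor:approx}
On graphs of bounded treewidth, a near-optimal projection can be computed in time
polynomial in the encoding length and $1/\epsilon$. Under ETH, the dependence on
$\epsilon$ cannot be improved to $(1/\epsilon)^{o(1)}$, even for images of fixed
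height $H\ge C$.
\end{corollary}

\begin{proof}
Let $J=\lceil\sqrt{n/\epsilon}\,\rceil$. For any two entries $a\le a'$ of $\omeg$,
list the $J+1$ equally spaced points of $[a,a']$. A part of an optimal solution with
extreme entries $a,a'$ has error at least $(a'-a)^2/2$. Rounding its mean to the
list adds at most $n(a'-a)^2/(4J^2)$ and creates no cuts. The best vector with
listed values and at most $k$ cuts is found by dynamic programming over a tree
decomposition.

For the lower bound, take $d=1$ in the proof of Theorem~\ref{thm:main}(ii). Then
$n=2^{O(\sqrt b)}$, and accuracy $\epsilon=\delta^2/(8q^{10})=2^{-O(b)}$ still
decides the \textsc{Subset Sum} instance.
\end{proof}

\begin{remark}
The choice of norm matters. For the $\ell_1$- and $\ell_\infty$-projections, an
optimal value for a part is an entry of $\omeg$ or the midpoint of two entries.
These projections therefore take polynomial time for bounded treewidth, while the
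Euclidean one is \NP-hard.
\end{remark}

\section{Conclusions}

Theorem~\ref{thm:main} shows how far the tractability of one-dimensional cosparse
projection reaches. Under ETH, polynomial time is already lost for images of
constant height $H$, where the optimal running time is
$2^{(\log n)^{\Theta(H)}}$. In terms of treewidth, \NP-hardness begins exactly at
two, unless every problem in \NP{} has a quasi-polynomial algorithm. On graphs of
bounded treewidth, recovery methods can still use the near-optimal projections of
Corollary~\ref{cor:approx}.

Several questions remain. We have not optimized the constant $C$, so the smallest
height without a polynomial algorithm is unknown, as is the precise power of
$\log n$ for a given height. We also do not know whether \eqref{prob:P} can be
solved in polynomial time on trees.

\end{document}
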